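# Every Learnable Symmetric Adversarial Bandit Problem Is Approximately Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to solve an adversarial bandit problem is to approximate the reward class uniformly by a linear space and run a linear bandit algorithm. We prove a converse for every class that is closed under negation, on an arbitrary set of arms. If some learner has average regret below $\varepsilon$ after $T$ rounds of noisy feedback, then the class lies within uniform distance $O(\varepsilon)$ of a linear space of dimension $O((1+\varepsilon^2T)^2)$. Such a class is therefore learnable if and only if it is totally bounded. It admits regret $\sqrt T\,\mathrm{polylog}(T)$ if and only if its approximate dimension is polylogarithmic. We also characterize polynomial rates, with no dependence on the number of arms. Finally, we show that for every convex class, symmetric or not, learnability with exact feedback is equivalent to learnability with noisy feedback.

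## 1 Introduction

In the adversarial bandit problem, an adversary chooses reward functions from a known class $\mathcal F$, and a learner receives feedback only on the arms it plays. The problem is well understood for finitely many arms (Auer et al., 2002) and for linear rewards (Bubeck et al., 2012). Many larger classes, such as balls of reproducing kernel Hilbert spaces (RKHS), are handled by approximating them with linear ones. We study two questions about general classes.

The first is whether a class can be learnable without being close to a low-dimensional linear class. Existing characterizations express the difficulty of a class through minimax quantities, and do not say what the easy classes look like. Some assumption is needed here: increasing functions on $[0,1]$ are far from every finite-dimensional space, yet their best arm is known. We assume only that $\mathcal F$ is *symmetric*, meaning $\mathcal F=-\mathcal F$. This covers the unit ball of any normed function space, sparse and low-rank models, and neural networks whose output weights may change sign.

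The second question concerns the feedback. General lower bounds for bandits rely on observation noise, whereas the classical adversarial model reveals the reward exactly. One exact value can carry unlimited information, so those bounds do not apply.

We answer the first question by turning a learner into an approximation scheme. We run the learner on pure noise and record the distribution of its arms. This distribution detects every large function in the convex hull of $\mathcal F$, and a maximum-volume basis together with a width estimate converts that property into a feature map. We answer the second question for convex classes, by constructing noise inside the class that is adapted to the given learner.

### Contributions

Let $D(\varepsilon)$ be the least dimension of a linear space that approximates $\mathcal F$ uniformly within $\varepsilon$. Let $\Lambda(\varepsilon)$ be the design constant of §3, which is a form of the decision-estimation coefficient. Items 1–3 concern symmetric classes with noisy feedback.

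1. If the minimax regret at time $T$ is below $\varepsilon T$, then $D(1000\varepsilon)=O((1+\varepsilon^2T)^2)$. Together, $D$ and $\Lambda$ determine the required horizon up to a polynomial.
2. Regret $o(T)$ is equivalent to total boundedness. Regret $T^{1/2+o(1)}$ is equivalent to $D(\varepsilon)\le\varepsilon^{-o(1)}$. Regret $\sqrt T\,\mathrm{polylog}(T)$ is equivalent to $D(\varepsilon)\le\mathrm{polylog}(1/\varepsilon)$.
3. The design constant alone decides learnability and the existence of a polynomial rate. If $\Lambda(\varepsilon)=O(\varepsilon^{-a})$, then $D(\varepsilon)=O(\varepsilon^{-a-a^2/2})$, and this exponent is optimal.
4. We characterize learnability with exact feedback for all convex classes. In particular, a linear bandit problem in a Banach space is learnable exactly when its arm set is relatively compact.

## 2 Related Work

We begin with reductions to linear bandits. Du et al. (2020) and Lattimore et al. (2020) determined the price of uniform misspecification. Takemori and Sato (2021) approximated an RKHS ball by a greedily chosen subspace, and analyzed EXP3 on the resulting misspecified adversarial problem. Zhang et al. (2026) obtained near-optimal regret for adversarial kernel bandits. These works derive regret bounds from approximation. Our main theorem derives approximation from a regret bound, without any Hilbert structure on the class.

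We turn to general classes. Foster et al. (2021) introduced the decision-estimation coefficient (DEC). Foster et al. (2022) bounded adversarial regret on both sides by the DEC of the convex hull, with the logarithm of the number of arms in the upper bound. For stochastic problems over convex classes, Chen et al. (2024) obtained polynomially matching bounds from the DEC and a fractional covering number. Hanneke and Wang (2025) characterized stochastic noisy learnability by the closely related maximin volume, and Hanneke and Wang (2026) characterized adversarial noisy learnability. These criteria do not provide a linear representation of the class.

There are also negative results for stochastic bandits. Noise-free learnability can be undecidable (Hanneke and Yang, 2023), and no combinatorial dimension characterizes learnability in general (Brukhim et al., 2025). Small eluder dimension does not imply small rank (Li et al., 2022).

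The closest structural results come from numerical analysis. For symmetric convex classes, deterministic optimization from exact values is as hard as uniform approximation (see Novak, 1988). Randomized methods can be compared with deterministic ones through inequalities between widths (Mityagin and Henkin, 1963; Krieg et al., 2024). That comparison multiplies the error by a power of the dimension. It offers another route to our statements near the rate $\sqrt T$, but gives nothing for slow rates. Our main theorem loses only a constant factor in the error.

## 3 Problem Formulation

Let $\mathcal X$ be a measurable space of arms, and let $\mathcal F$ be a non-empty class of measurable functions $\mathcal X\to[-1,1]$. Write $\mathcal K$ for its convex hull, $\|g\|$ for the supremum norm, and $\|g\|_\pi$ for the norm of $L^2(\pi)$. The letter $C$ denotes absolute constants.

An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. In round $t$, the learner chooses $x_t$ as a measurable function of the past and of its internal randomness. It then observes $y_t\in[-1,1]$.

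- With *noisy feedback*, the adversary chooses the law of $y_t$ given the observed past and $x_t$, subject to its mean being $f_t(x_t)$.
- With *exact feedback*, $y_t=f_t(x_t)$.

The regret is
$$\sup_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\mathbf E\sum_{t=1}^Tf_t(x_t).$$
Its minimax value is denoted by $R_T$ for noisy feedback and by $R_T^{\rm ex}$ for exact feedback. We put $T(\varepsilon)=\min\{T:R_T<\varepsilon T\}$. Minima over empty sets are infinite.

**Definition 1.** (i) The *approximate dimension* $D(\varepsilon)$ is the least dimension of a linear space $V$ of real functions on $\mathcal X$ such that every $f\in\mathcal F$ has some $v\in V$ with $\|f-v\|\le\varepsilon$.

(ii) The *design constant* $\Lambda(\varepsilon)$ is the least integer $\Lambda\ge1$ for which some probability measure $\pi$ satisfies
$$\|g\|\le\max\{\varepsilon,\sqrt\Lambda\,\|g\|_\pi\}\qquad\text{for all }g\in\mathcal K.\tag{1}$$

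**Remark 2.** Both quantities are non-increasing in $\varepsilon$. For a $d$-dimensional class on finitely many arms, the theorem of Kiefer and Wolfowitz (1960) gives $\Lambda(\varepsilon)\le d$. For symmetric $\mathcal F$, rescaling $g$ shows that (1) is equivalent to
$$\|g\|_\pi\le\varepsilon/\sqrt\Lambda\ \Longrightarrow\ \|g\|\le\varepsilon.$$
Thus $\Lambda$ is essentially a reparametrization of the constrained DEC of $\mathcal K$ (Foster et al., 2023) at the zero function.

## 4 Results from Approximation Theory

In this section $\mathcal F$ is symmetric. Hence $\sum_ic_ig_i\in\mathcal K$ whenever $g_i\in\mathcal K$ and $\sum_i|c_i|\le1$. Proofs for this and the following sections are in the appendix.

### 4.1 Linear Recovery of Function Values

A standard duality argument turns a norm inequality into a linear recovery formula.

**Lemma 3.** Let $B$ be a convex set of linear functionals on $\operatorname{span}\mathcal K$ that is compact for pointwise convergence. Suppose $\|g\|\le\varepsilon+\max_{b\in B}b(g)$ for all $g\in\mathcal K$. Then each $x\in\mathcal X$ has some $b_x\in B$ with $|g(x)-b_x(g)|\le\varepsilon$ for all $g\in\mathcal K$.

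Balls of $L^2(\pi)$ are weakly compact. So (1) yields vectors $w_x\in L^2(\pi)$ with
$$\|w_x\|_\pi\le\sqrt\Lambda,\qquad|g(x)-\langle w_x,g\rangle_\pi|\le\varepsilon\quad(g\in\mathcal K).\tag{2}$$
These features may be infinite-dimensional. The next two results reduce their dimension.

### 4.2 Maximum-Volume Bases and Widths

**Lemma 4.** Suppose $\Lambda(\delta)<\infty$. For every probability measure $\mu$, there is a subspace $U\subseteq L^2(\mu)$ of dimension at most $5\Lambda(\delta)$ such that every $g\in\mathcal K$ is within $L^2(\mu)$-distance $3\delta$ of $U$.

The following is the dual form of a known bound on the Gelfand numbers of operators from $\ell_1^N$ to a Hilbert space.

**Theorem 5** (Carl and Pajor, 1988)**.** Let $w_1,\dots,w_N$ lie in the unit ball of a Hilbert space, and let $0<\kappa\le1$. There is a subspace of $\mathbb R^N$ of dimension at most $C\kappa^{-2}\ln(2N)$ that is within $\ell_\infty$-distance $\kappa$ of $(\langle w_i,h\rangle)_{i\le N}$ for every $h$ in the unit ball.

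### 4.3 Approximate Dimension from the Design Constant

Combining (2) at one scale with Lemma 4 at a finer scale gives a uniform approximation.

**Theorem 6.** If $\Lambda(\varepsilon)<\infty$, then
$$D(2\varepsilon)\le5\,\Lambda\!\left(\frac{\varepsilon}{3\sqrt{\Lambda(\varepsilon)}}\right).$$

## 5 Algorithms for Approximately Linear Classes

This section collects the upper bounds, which use known techniques. We first reduce to finitely many arms.

**Lemma 7.** Let $0\le\varepsilon\le1$, $0<\kappa\le1$ and $D(\varepsilon)\le D<\infty$. There is $A\subseteq\mathcal X$ with $|A|\le(5/\kappa)^D$ such that each $x$ has some $a\in A$ with $\sup_{f\in\mathcal F}|f(x)-f(a)|\le2\varepsilon+\kappa$.

The first algorithm is EXP3 for linear bandits, run on misspecified features as in Takemori and Sato (2021). We add a bonus that offsets the bias, as is done for corrupted rewards by Liu et al. (2024).

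**Proposition 8.** If $0\le\varepsilon\le1$ and $D=\max\{1,D(\varepsilon)\}<\infty$, then
$$R_T\le C\left(D\sqrt{T\ln(5T)}+\varepsilon\sqrt D\,T\right).$$

The factor $\sqrt D$ makes this bound useless when $D(\varepsilon)\ge\varepsilon^{-2}$. The second algorithm avoids that factor by exploring with the measure in (1).

**Proposition 9.** If $\mathcal F$ is symmetric, $0<\varepsilon\le1$ and $D=\max\{1,D(\varepsilon)\}$, then
$$R_T\le7\varepsilon T+\sqrt{8\,T\,\Lambda(\varepsilon)\,D\ln(5/\varepsilon)/\varepsilon}.$$

## 6 Main Results

Our first result needs a regret guarantee at only one horizon.

**Theorem 10.** Let $\mathcal F$ be symmetric and suppose $R_T<\varepsilon T$. Put $m=1+\varepsilon^2T$. Then
$$D(1000\varepsilon)\le Cm^2\qquad\text{and}\qquad\Lambda(1000\varepsilon)\le Cm.$$

Together with Proposition 9, this determines the horizon up to a polynomial and a constant change of scale.

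**Corollary 11.** For symmetric $\mathcal F$ and $0<\varepsilon\le1$,
$$\max\{\Lambda(1000\varepsilon),\sqrt{D(1000\varepsilon)}\}\le C\,(1+\varepsilon^2T(\varepsilon)),$$
$$T(8\varepsilon)\le C\varepsilon^{-3}\,\Lambda(\varepsilon)\,(1+D(\varepsilon))\ln(5/\varepsilon).$$

For each of the usual regimes of regret, one of the two quantities suffices.

**Theorem 12.** Let $\mathcal F$ be symmetric.

(i) The following are equivalent: $R_T=o(T)$; $\Lambda(\varepsilon)<\infty$ for all $\varepsilon>0$; $\mathcal F$ is totally bounded in the supremum norm.

(ii) $R_T=O(T^{1-c})$ for some $c>0$ if and only if $\Lambda(\varepsilon)=O(\varepsilon^{-a})$ for some $a>0$. In that case $D(\varepsilon)=O(\varepsilon^{-a-a^2/2})$.

(iii) $R_T\le T^{1/2+o(1)}$ if and only if $D(\varepsilon)\le\varepsilon^{-o(1)}$.

(iv) Let $q\ge0$. If $R_T=O(\sqrt T\ln^qT)$, then $D(\varepsilon)=O(\ln^{2q}(1/\varepsilon))$. Conversely, if $D(\varepsilon)=O(\ln^q(1/\varepsilon))$, then $R_T=O(\sqrt T\ln^{q+1/2}T)$.

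(v) If $R_T=O(\sqrt T)$, then $\mathcal F$ spans a finite-dimensional space.

The upper bounds in (iii) and (iv) come from Proposition 8. So whenever any learner attains one of these regimes, misspecified linear EXP3 attains it too.

We now consider exact feedback, where symmetry is not required.

**Theorem 13.** For a convex class $\mathcal F$, the following are equivalent.

(a) $R_T^{\rm ex}=o(T)$.

(b) For every $\varepsilon>0$, there are $\gamma>0$ and a probability measure $\pi$ such that $\pi(f\ge\sup f-\varepsilon)\ge\gamma$ for all $f\in\mathcal F$.

(c) $R_T=o(T)$.

Condition (b) is positivity of the maximin volume. Its connection with noisy learnability is due to Chen et al. (2024) and Hanneke and Wang (2025, 2026). The new implication is (a) ⇒ (b).

**Corollary 14.** Let $\mathcal X$ be a subset of the unit ball of a Banach space, and let the rewards be the linear functionals of norm at most one. Under either kind of feedback, sublinear regret is possible if and only if $\mathcal X$ is relatively compact.

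With full information the answer is different. It is governed by martingale type, and the whole unit ball of a Hilbert space is learnable (Sridharan and Tewari, 2010).

Our last result shows that the exponent in Theorem 12(ii) is optimal, and that $D$ cannot replace $\Lambda$ in that characterization.

**Proposition 15.** (i) For each $a>0$, some symmetric class has $\Lambda(\varepsilon)=O(\varepsilon^{-a})$ and $D(\varepsilon)=\Omega(\varepsilon^{-a-a^2/2})$.

(ii) Some symmetric class has $D(\varepsilon)=O(\varepsilon^{-2})$ and $\Lambda(\varepsilon)\ge e^{1/(2\varepsilon)}$ for all $\varepsilon<1/2$.

## 7 Discussion

Our results have several limitations. Symmetry cannot be dropped from Theorems 10 and 12, as increasing functions show. A less degenerate example is given by concave rewards on an interval, which admit regret $\sqrt T\,\mathrm{polylog}(T)$ (Bubeck et al., 2015) without having polylogarithmic approximate dimension.

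We do not know the best power of $m$ in Theorem 10. The $N$-armed problem has $D(\varepsilon)=N$ for $\varepsilon<1$ and regret $O(\sqrt{NT})$ (Audibert and Bubeck, 2009), so the power lies between $1$ and $2$. Likewise, Corollary 11 identifies the horizon up to a polynomial, but not its exact exponent.

For exact feedback we characterize learnability only, since the proof of Theorem 13 gives no control of $\gamma$. Finally, the feature maps are obtained by existence arguments, and we make no claim about computing them efficiently.

## 8 Conclusion

For symmetric reward classes, uniform approximation by a linear space is necessary for low adversarial regret, and the dimension needed is polynomial in the horizon. This identifies the learnable classes and those with regret near $\sqrt T$. For convex classes, observing rewards exactly does not make any additional class learnable.

## Appendix: Proofs

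We repeatedly use the volume bound: a ball of radius $r$ in an $n$-dimensional normed space contains at most $(1+2r/s)^n$ points at mutual distances greater than $s$.

### A.1 Proof of Lemma 3

The map $(g,b)\mapsto g(x)-b(g)$ is affine in each variable and continuous in $b$. Since $B$ is compact, the minimax theorem of Fan (1953) gives
$$\min_{b\in B}\sup_{g\in\mathcal K}\,(g(x)-b(g))=\sup_{g\in\mathcal K}\min_{b\in B}\,(g(x)-b(g))\le\varepsilon.$$
Take a minimizer $b_x$ and apply this bound to both $g$ and $-g$. ∎

### A.2 Proof of Lemma 4

Let $\Lambda=\Lambda(\delta)$, and let $\pi$ satisfy (1) at scale $\delta$. Put $k=2\Lambda+1$ and $n=2k$, so that $n-1\le5\Lambda$. If $\mathcal K$ spans fewer than $n$ dimensions in $L^2(\mu)$, take $U$ to be its span.

Otherwise, choose $g_1,\dots,g_n\in\mathcal K$ whose Gram matrix $G$ in $L^2(\mu)$ has determinant at least $8/9$ of the supremum over all such choices. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be its eigenvalues.

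We claim that $\lambda_k\le4\delta^2$. Let $W$ consist of the functions $h=\sum_ic_ig_i$ with $c$ in the span of the top $k$ eigenvectors. Then $\dim W=k$, and $\|h\|_\mu^2\ge\lambda_k|c|_2^2$ on $W$.

Let $e_1,\dots,e_k$ be an orthonormal basis of $W$ in $L^2(\nu)$, where $\nu=(\mu+\pi)/2$. Since $\int\sum_je_j^2\,d\nu=k$, some $x$ has $\sum_je_j(x)^2\ge k$. Normalizing $\sum_je_j(x)e_j$ in $L^2(\nu)$ gives $h\in W$ with
$$h(x)\ge\sqrt k,\qquad\|h\|_\mu\le\sqrt2,\qquad\|h\|_\pi\le\sqrt2.$$
Its coefficients satisfy $|c|_1\le\sqrt n\,|c|_2\le\sqrt{2n/\lambda_k}$. Hence $g=\sqrt{\lambda_k/(2n)}\,h$ belongs to $\mathcal K$. As $k>2\Lambda$, we have $\|g\|>\sqrt\Lambda\,\|g\|_\pi$, so (1) forces $\|g\|\le\delta$. This gives $k\lambda_k/(2n)\le\delta^2$, which is the claim.

It follows that $\operatorname{tr}G^{-1}\ge k/(4\delta^2)$, so $(G^{-1})_{ii}\ge1/(8\delta^2)$ for some $i$. Let $U=\operatorname{span}\{g_j:j\ne i\}$. Then
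$$\operatorname{dist}(g_i,U)^2=1/(G^{-1})_{ii}\le8\delta^2.$$
Replacing $g_i$ by any $g\in\mathcal K$ multiplies the determinant by $\operatorname{dist}(g,U)^2/\operatorname{dist}(g_i,U)^2$. This ratio is at most $9/8$, so $\operatorname{dist}(g,U)\le3\delta$. ∎

### A.3 Proof of Theorem 6

Take $\pi$ and $w_x$ as in (2), with $\Lambda=\Lambda(\varepsilon)$. Put $\delta=\varepsilon/(3\sqrt\Lambda)$; we may assume $\Lambda(\delta)<\infty$. Apply Lemma 4 with $\mu=\pi$. If $u$ is the projection of $g\in\mathcal K$ onto $U$, then
$$|g(x)-\langle w_x,u\rangle_\pi|\le\varepsilon+3\delta\sqrt\Lambda=2\varepsilon.$$
The functions $x\mapsto\langle w_x,u\rangle_\pi$, for $u\in U$, form a space of dimension at most $5\Lambda(\delta)$. ∎

### A.4 Proofs of Lemma 7 and Propositions 8 and 9

*Proof of Lemma 7.* The approximants of members of $\mathcal F$ have norm at most $2$. We may therefore assume that $V$ consists of bounded functions, and give it the supremum norm. Evaluations at arms lie in the unit ball of its dual. Let $A$ be a maximal set of arms whose evaluations have mutual distances greater than $\kappa/2$. The volume bound gives $|A|\le(5/\kappa)^D$. Each $x$ has some $a\in A$ with $|v(x)-v(a)|\le\kappa$ for every approximant $v$, which proves the lemma. ∎

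Both algorithms use exponential weights $q_t(a)\propto\exp(\eta\sum_{s<t}r_s(a))$ on $A$. If $\eta r_t\le1$ for all $t$, the inequality $e^u\le1+u+u^2$ for $u\le1$ gives the standard bound
$$\sum_tr_t(a)-\sum_t\langle q_t,r_t\rangle\le\frac{\ln|A|}\eta+\eta\sum_t\langle q_t,r_t^2\rangle\qquad(a\in A).\tag{3}$$
We write $\mathbf E_t$ for expectation given everything before round $t$.

*Proof of Proposition 8.* Use Lemma 7 with $\kappa=1/T$. Put $\eta=\sqrt{\ln(5T)/T}$ and $\gamma=2\eta D$. If $\gamma>1/2$, the claim follows from $R_T\le2T$, so assume $\gamma\le1/2$.

Choose features $\phi(a)$, $a\in A$, spanning a Euclidean space of dimension between $1$ and $D$, in which the approximants $v_t$ of $f_t$ are linear. Write $Q(p)=\sum_ap(a)\phi(a)\phi(a)^\top$. The Kiefer–Wolfowitz theorem gives a distribution $p_0$ with $\phi(a)^\top Q(p_0)^{-1}\phi(a)\le D$ for all $a$.

Draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma p_0$, and set
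$$s_t(a)^2=\phi(a)^\top Q(p_t)^{-1}\phi(a),\qquad r_t(a)=y_t\,\phi(a)^\top Q(p_t)^{-1}\phi(x_t)+\varepsilon s_t(a).$$
Since $s_t^2\le D/\gamma$, we have $|r_t|\le2D/\gamma=1/\eta$. Moreover, $\mathbf E_t(\phi(a)^\top Q(p_t)^{-1}\phi(x_t))^2=s_t(a)^2$. By Cauchy–Schwarz,
$$0\le\mathbf E_tr_t(a)-v_t(a)\le2\varepsilon s_t(a),\qquad\mathbf E_tr_t(a)^2\le4s_t(a)^2.$$
Also $\langle q_t,s_t^2\rangle\le2\langle p_t,s_t^2\rangle\le2D$. Taking expectations in (3) gives
$$\sum_tv_t(a)-\mathbf E\sum_t\langle q_t,v_t\rangle\le\frac{D\ln(5T)}\eta+8\eta DT+2\varepsilon\sqrt{2D}\,T.$$
Passing from $v_t$ to $f_t$ costs $2\varepsilon T$, passing from $q_t$ to $p_t$ costs $2\gamma T$, and passing from $A$ to $\mathcal X$ costs $2\varepsilon T+1$. ∎

*Proof of Proposition 9.* Assume that $\Lambda=\Lambda(\varepsilon)$ and $D$ are finite. Use Lemma 7 with $\kappa=\varepsilon$, and fix measurable representatives of the vectors $w_a$ in (2), for $a\in A$.

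With probability $\varepsilon$, draw $x_t$ from $\pi$ and put $z_t(a)=y_tw_a(x_t)/\varepsilon$. Otherwise, draw $x_t$ from $q_t$ and put $z_t=0$. Then
$$|\mathbf E_tz_t(a)-f_t(a)|\le\varepsilon,\qquad\mathbf E_tz_t(a)^2\le\Lambda/\varepsilon.$$
Let $r_t=\min\{z_t,1/\eta\}$, so that $z_t-\eta z_t^2\le r_t\le z_t$ and $r_t^2\le z_t^2$. By (3),
$$\sum_tf_t(a)-\mathbf E\sum_t\langle q_t,f_t\rangle\le2\varepsilon T+\frac{D\ln(5/\varepsilon)}\eta+\frac{2\eta\Lambda T}\varepsilon.$$
Exploration costs $2\varepsilon T$, and restriction to $A$ costs $3\varepsilon T$. Optimizing $\eta$ finishes the proof. ∎

### A.5 Proof of Theorem 10

We may assume $1000\varepsilon<1$, since otherwise the claim is trivial. Fix a learner whose regret is always at most $\varepsilon T$.

**Step 1: a measure that detects large functions.** For $g\in\mathcal K$, let $P_g$ be the law of the interaction when $y_t\in\{-1,1\}$ has mean $g(x_t)$. Include in this law an independent uniform round $\tau\in\{1,\dots,T\}$.

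The adversary can realize $P_g$ by drawing the $f_t$ independently from a finitely supported distribution on $\mathcal F$ with mean $g$. Since $\mathbf E\sup_x\sum_tf_t(x)\ge T\sup g$, the regret guarantee gives
$$\mathbf E_g[\sup g-g(x_\tau)]\le\varepsilon.\tag{4}$$

Let $\pi$ be the law of $x_\tau$ under $P_0$, and put $\gamma=e^{-300m}$. We claim that every $g\in\mathcal K$ with $\|g\|\ge16\varepsilon$ satisfies
$$\pi\big(|g|\ge\|g\|/2\big)\ge\gamma\qquad\text{and}\qquad\|g\|^2\le1024\,m\,\|g\|_\pi^2.\tag{5}$$
Both statements are invariant under scaling and negation, so assume $\sup g=\|g\|=16\varepsilon$. Let $E=\{g(x_\tau)\ge8\varepsilon\}$. By (4) and Markov's inequality, $P_g(E)\ge7/8$. As $\|g\|\le1/2$, the chain rule gives
$$\mathrm{KL}(P_g\,\|\,P_0)\le256\,\varepsilon^2T,\qquad\mathrm{KL}(P_0\,\|\,P_g)\le T\|g\|_\pi^2.$$

Data processing gives $P_g(E)\ln(1/P_0(E))\le\mathrm{KL}(P_g\|P_0)+\ln2$. Hence $P_0(E)\ge\gamma$, which is the first statement.

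For the second, if $P_0(E)>1/2$, then $\|g\|_\pi^2\ge32\varepsilon^2$. Otherwise Pinsker's inequality gives $T\|g\|_\pi^2\ge2(3/8)^2>1/4$. In both cases $\|g\|_\pi^2\ge\varepsilon^2/(4m)$, which proves (5).

Thus $\pi$ satisfies (1) at scale $16\varepsilon$ with $\Lambda=\lceil1024m\rceil$. This proves the bound on the design constant.

**Step 2: approximation on finite sets.** We show that for every finite non-empty $S\subseteq\mathcal X$, there is a subspace $V_S\subseteq\mathbb R^S$ with
$$\dim V_S\le Cm\ln(2|S|),\qquad\operatorname{dist}_{\ell_\infty}(g|_S,V_S)\le17\varepsilon\quad(g\in\mathcal K).\tag{6}$$
By (2), $g(x)$ is within $16\varepsilon$ of $\langle w_x,g\rangle_\pi$. By Lemma 4, we can write $g=u+h$, where $u$ lies in a fixed space of dimension at most $5\Lambda$ and $\|h\|_\pi\le48\varepsilon$.

Apply Theorem 5 to the vectors $w_x/\sqrt\Lambda$, $x\in S$, with $\kappa=1/(48\sqrt\Lambda)$. It approximates every such vector $(\langle w_x,h\rangle_\pi)_{x\in S}$ within $\varepsilon$, using one space of dimension at most $C\Lambda\ln(2|S|)$. Adding the space of vectors $(\langle w_x,u\rangle_\pi)_{x\in S}$ proves (6).

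**Step 3: a small net.** Let $H\subseteq\mathcal K$ be a finite non-empty set of functions of norm at least $16\varepsilon$. Sample $1+\lfloor\gamma^{-1}\ln|H|\rfloor$ arms independently from $\pi$. By (5) and a union bound, some outcome $S$ satisfies
$$|S|\le1+\gamma^{-1}\ln|H|,\qquad\max_S|h|\ge\|h\|/2\quad(h\in H).\tag{7}$$

We combine this with (6), following the extraction argument of Dudley (1978). Let $\Sigma=\{g\in\mathcal K:\|g\|=800\varepsilon\}$. If $\Sigma$ is empty, every member of $\mathcal K$ has norm below $800\varepsilon$, and $D(1000\varepsilon)=0$. So assume it is non-empty.

Let $G\subseteq\Sigma$ be a finite set of at least two functions, at mutual distances greater than $200\varepsilon$. Apply (7) to their half-differences, which lie in $\mathcal K$. On the resulting set $S$, the members of $G$ have mutual distances greater than $100\varepsilon$.

Their approximants in $V_S$ then have mutual distances greater than $66\varepsilon$, and norms at most $817\varepsilon$. The volume bound gives $|G|\le26^{\dim V_S}$. Hence
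$$\ln|G|\le Cm\big(m+\ln(1+\ln|G|)\big).$$
Since $\ln(1+y)\le\sqrt y$, this implies $\ln|G|\le Cm^2$. A maximal separated set therefore exists and is a $200\varepsilon$-net $G$ of $\Sigma$ with $\ln|G|\le Cm^2$.

**Step 4: extension to all arms.** Apply (7) to this net, and call the resulting set $A$. Then $\ln(2|A|)\le Cm$, and every $g\in\Sigma$ satisfies
$$\max_A|g|\ge400\varepsilon-200\varepsilon=\|g\|/4.$$
By scaling, $\|g\|\le800\varepsilon+4\max_A|g|$ for all $g\in\mathcal K$. Lemma 3 gives vectors $b_x\in\mathbb R^A$ with $|b_x|_1\le4$ and
$$|g(x)-\langle b_x,g|_A\rangle|\le800\varepsilon\qquad(g\in\mathcal K).$$
By (6), the functions $x\mapsto\langle b_x,v\rangle$, for $v\in V_A$, approximate $\mathcal K$ within $800\varepsilon+4\cdot17\varepsilon<1000\varepsilon$. They form a space of dimension at most $Cm\ln(2|A|)\le Cm^2$. ∎

### A.6 Proof of Theorem 12

(i) Sublinear regret makes $\Lambda$ finite at every scale, by Theorem 10. Then $D$ is finite at every scale, by Theorem 6. For a bounded class, this is equivalent to total boundedness.

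Finally, suppose $D(\varepsilon)<\infty$ for all $\varepsilon>0$. By Lemma 7, restricting play to a finite set $A$ costs at most $3\varepsilon T$. The restricted class lies in $\mathbb R^A$, so Proposition 8 with zero misspecification gives regret $o(T)$ on $A$. As $\varepsilon$ is arbitrary, $R_T=o(T)$.

(ii) A polynomial rate makes $T(\varepsilon)$ polynomial in $1/\varepsilon$, and hence also $\Lambda(\varepsilon)$, by Theorem 10. Conversely, let $\Lambda(\varepsilon)=O(\varepsilon^{-a})$. The finer scale in Theorem 6 is $\Omega(\varepsilon^{1+a/2})$, which gives the bound on $D$. Proposition 9, with $\varepsilon$ a small negative power of $T$, then gives a polynomial rate.

(iii) If $R_T\le T^{1/2+o(1)}$, then $T(\varepsilon)\le\varepsilon^{-2-o(1)}$, and Theorem 10 applies. The converse is Proposition 8 with $\varepsilon=1/T$.

(iv) The first hypothesis gives $T(\varepsilon)=O(\varepsilon^{-2}\ln^{2q}(1/\varepsilon))$. By Theorem 10, $\Lambda(\varepsilon)=O(\ln^{2q}(1/\varepsilon))$. The finer scale in Theorem 6 is then $\Omega(\varepsilon^2)$, so the same bound holds for $D$. The converse is again Proposition 8 with $\varepsilon=1/T$.

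(v) By (iv) with $q=0$, there is an integer $d$ with $D(\varepsilon)\le d$ for all $\varepsilon>0$. Linear independence of finitely many functions survives sufficiently small uniform perturbations. So $\mathcal F$ cannot contain $d+1$ independent functions. ∎

### A.7 Proofs of Theorem 13 and Corollary 14

The implication (c) ⇒ (a) is immediate. For (b) ⇒ (c), draw $\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil$ arms from $\pi$, and run a finite-armed algorithm on them. The average of the $f_t$ lies in $\mathcal F$, so one of these arms is $\varepsilon$-optimal for it with probability at least $1-\varepsilon$. The regret is at most $3\varepsilon T+o(T)$.

We now prove (a) ⇒ (b). Fix $\eta\in(0,1)$ and $h_0\in\mathcal F$. Choose a horizon $T$ and a learner whose regret with exact feedback is at most $\eta T$.

**Step 1: a reference process.** We run the learner on artificial feedback, defined by induction on $t$. Suppose the process has been defined up to the choice of $x_t$, and let $\pi_t$ be the law of $x_t$.

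Choose a sequence $h_{t,1},h_{t,2},\dots$ in $\mathcal F$ that maximizes the $\pi_t$-measure of
$$I_t=\{x:h_{t,i}(x)\ne h_0(x)\text{ for some }i\}.$$
A maximizer exists because countably many sequences can be merged into one. By maximality,
$$\pi_t(\{f\ne h_0\}\setminus I_t)=0\qquad\text{for every }f\in\mathcal F.\tag{8}$$
Let $y_t$ be uniform on $[-1,1]$ if $x_t\in I_t$, and equal to $h_0(x_t)$ otherwise. Call the resulting law $P_*$, and put $\pi=T^{-1}\sum_t\pi_t$.

For $x\in I_t$, let $i$ be the first index with $h_{t,i}(x)\ne h_0(x)$, and put
$$c_t(x)=\frac{2^{i+1}}{\eta\,|h_{t,i}(x)-h_0(x)|}.$$
Put $c_t=1$ outside $I_t$. Each $c_t$ is measurable and finite. We can therefore choose $M_1,\dots,M_T\ge1$ successively so that
$$M_1\cdots M_{t-1}\;\pi_t(c_t>M_t)\le\frac1{4T}.\tag{9}$$
Let $M=\prod_tM_t$, and fix $N$ with $2^N\ge M$. If $x\in I_t$ and $c_t(x)\le M_t$, then the index $i$ above is at most $N$.

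**Step 2: noise inside the class.** Fix $f\in\mathcal F$. With independent variables $U_{t,i}$ uniform on $[0,1]$, let the adversary play
$$f_t=(1-\eta)f+\eta\Big(h_0+\sum_{i=1}^N2^{-i}U_{t,i}\,(h_{t,i}-h_0)\Big).$$
This is a finite convex combination of members of $\mathcal F$, and $\|f_t-f\|\le2\eta$. Let $P_f$ be the law of the interaction with exact feedback.

Call round $t$ *regular* if $c_t(x_t)\le M_t$ and either $x_t\in I_t$ or $f(x_t)=h_0(x_t)$. In a regular round, the conditional law of $y_t$ under $P_f$ is at most $M_t$ times its law under $P_*$:

- If $x_t\notin I_t$, both laws are the point mass at $h_0(x_t)$.
- If $x_t\in I_t$, the summand with index $i$ gives $y_t$ a density of at most $c_t(x_t)/2$ on $[-1,1]$, while the reference density is $1/2$.

By induction, every event $E$ determined by the learner's randomness and the history through $x_t$ satisfies
$$P_f(E\cap\{\text{rounds }1,\dots,t-1\text{ are regular}\})\le M_1\cdots M_{t-1}\,P_*(E).$$
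Sum over the first irregular round, using (8) and (9). This shows that all rounds are regular with $P_f$-probability at least $3/4$. Hence, for a uniform round $\tau$ and any measurable $B\subseteq\mathcal X$,
$$P_f(x_\tau\in B)\le\tfrac14+M\pi(B).$$

**Step 3: conclusion.** The regret guarantee and $\|f_t-f\|\le2\eta$ give $\mathbf E_f[\sup f-f(x_\tau)]\le5\eta$. So the set $B=\{f\ge\sup f-10\eta\}$ has $P_f(x_\tau\in B)\ge1/2$, and therefore $\pi(B)\ge1/(4M)$. Neither $\pi$ nor $M$ depends on $f$, which proves (b). ∎

*Proof of Corollary 14.* The class is symmetric and convex. By Theorems 12(i) and 13, it is learnable in either model exactly when it is totally bounded. If it is totally bounded, Lemma 7 gives finite norm-nets of $\mathcal X$ at every scale. The converse is the Arzelà–Ascoli theorem. ∎

### A.8 Proof of Proposition 15

(i) For $j\ge1$, put $\theta_j=2^{-j}$, $\delta_j=\theta_j^{1+a/2}$ and $N_j=\lceil\delta_j^{-a}\rceil$. The arm set is a disjoint union of blocks. Block $j$ contains arms $i\in\{1,\dots,N_j\}$ and arms $s\in\{-1,1\}^{N_j}$. A function is specified by one vector $u\in[-1,1]^{N_j}$ for each block, through
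$$f(i)=\delta_ju_i,\qquad f(s)=\theta_j\langle s,u\rangle/N_j.$$
This class is symmetric and convex.

Let $\mu_j$ be uniform on the arms $i$ of block $j$. Then
$$f(i)^2\le N_j\|f\|_{\mu_j}^2,\qquad f(s)^2\le\theta_j^{-a}\|f\|_{\mu_j}^2.$$
Also, $|f(i)|>\varepsilon$ requires $\delta_j>\varepsilon$, and $|f(s)|>\varepsilon$ requires $\theta_j>\varepsilon$. Take $\pi$ proportional to
$$\sum_{j:\,\delta_j>\varepsilon}N_j\,\mu_j+\sum_{j:\,\theta_j>\varepsilon}\theta_j^{-a}\mu_j.$$
Then (1) holds with $\Lambda$ equal to the total mass rounded up, which is $O(\varepsilon^{-a})$.

By the Gilbert–Varshamov bound, there are at least $e^{N_j/8}$ sign vectors $u$ at mutual Hamming distances greater than $N_j/4$. On the arms $s$ of block $j$, the corresponding functions have norm $\theta_j$ and mutual distances greater than $\theta_j/2$. The volume bound, applied to their approximants, gives $e^{N_j/8}\le10^{D(\theta_j/8)}$. Since $N_j\ge\theta_j^{-a-a^2/2}$, monotonicity of $D$ proves the claim.

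(ii) We use the example of Du et al. (2020) at every scale. Take disjoint blocks of $N_j=\lceil\exp(2^j)\rceil$ arms, for $j\ge1$. Let $\mathcal F$ consist of the functions $\pm2^{-j}\mathbf 1_{\{x\}}$ with $x$ in block $j$.

Blocks with $2^{-j}\le\varepsilon$ are approximated by zero. For each other block, Theorem 5 with the standard basis and $\kappa=2^j\varepsilon$ gives a space of dimension at most $C\varepsilon^{-2}2^{-j}$. Summing over $j$ gives $D(\varepsilon)=O(\varepsilon^{-2})$.

Every probability measure gives mass at most $1/N_j$ to some arm of block $j$. So $\Lambda(\varepsilon)\ge N_j$ whenever $2^{-j}>\varepsilon$. The largest such $j$ satisfies $2^j\ge1/(2\varepsilon)$. ∎

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
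- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. COLT, 2025.
- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 1988.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
- D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
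- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. ALT, 2025.
- S. Hanneke and K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- S. Hanneke and L. Yang. Bandit learnability can be undecidable. COLT, 2023.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv preprint, 2024.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
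- G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- B. Mityagin and G. Henkin. Inequalities between $n$-diameters. *Proc. Seminar on Functional Analysis*, Voronezh, 1963.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- K. Sridharan and A. Tewari. Convex games in Banach spaces. COLT, 2010.
- S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. ICML, 2021. arXiv:2010.12167.
- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
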